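\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Hset}{\mathbb{H}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Dset}{\mathbb{D}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ \textit{#1.}\par\smallskip}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\textbf{\LARGE A Short Proof of Iterate Convergence for Mirror Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan, Bose, Nguyen and Beck showed that the iterates of centralized and distributed mirror descent converge to a minimizer of a convex Lipschitz function when the step sizes have a divergent sum and a convergent sum of squares. We give one short proof of both results. Once the squared disagreement among the agents is added to their Bregman divergences, a single one-step inequality yields agreement, optimality and convergence together. The proof uses no spectral estimate, never solves the consensus recursion, and does not need monotone step sizes. We also make explicit a continuity condition that the original proofs use at the boundary, and show by example that it cannot be dropped.
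\end{abstract}

\section{Introduction}

Mirror descent ({\sf MD}) is due to Nemirovski and Yudin \cite{NY}. It can be viewed as the projected subgradient method with a Bregman divergence in place of the squared distance \cite{BT}. In its distributed version ({\sf DMD}), each agent in a network averages the iterates of its neighbors and then takes a mirror step for its own part of the objective.

Much of the theory concerns the rate at which function values approach the optimum; see, e.g., \cite{NY,BT,NL}. When the minimizer is not unique, such rates do not tell us whether the iterates have a limit. Motivated by distributed Lagrangian methods and by learning in games, Doan, Bose, Nguyen and Beck \cite{DBNB} proved convergence of the iterates for both {\sf MD} and {\sf DMD}. Earlier, Nedi\'c, Ozdaglar and Parrilo \cite{NOP} had treated the Euclidean distributed method, and Xi, Wu and Khan \cite{XWK} had studied {\sf DMD} on compact sets under additional smoothness of the divergence.

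These distributed analyses contain a separate study of consensus. They expand the disagreement at time $k$ in terms of all previous steps, multiply by the step size, and estimate the resulting double series. In \cite{DBNB}, this involves passing to coordinates, comparing matrix norms, and invoking the Perron--Frobenius and Courant--Fischer theorems.

A shortcut is known in Euclidean geometry. There, averaging lowers the sum of squared distances to a minimizer by a multiple of the squared disagreement, and this gain absorbs the error caused by disagreement. Wu, Yin and Dai use it for unconstrained strongly convex problems \cite[proof of Proposition 4]{WYD}. A Bregman divergence need not offer such a gain. For instance, the relative entropy $D(\bv z,\cdot)$ on the simplex ignores all coordinates outside the support of $\bv z$.

Our contribution is a proof of the theorems of \cite{DBNB} that supplies the missing gain by adding the square of a contracting seminorm to the divergences. The distributed method then satisfies the same kind of one-step inequality as the centralized one, and no double series arises. The ingredients have precedents. Lyapunov functions containing a consensus error are common in rate analyses; see \cite{QZMZ} for a mirror method. The estimates for one mirror step are standard \cite{BT,NL,XWK}, as is the contraction of the diameter by a positive stochastic matrix \cite[Section II]{NOR}. For one agent, our proof reduces to the classical quasi-Fej\'er argument, also used in \cite{DBNB}, so the simplification lies in the distributed case.

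Sections \ref{sec:MD} and \ref{sec:DMD} contain the whole proof. Section \ref{sec:eg} serves only to settle the scope of the theorems.

\section{Centralized Mirror Descent}
\label{sec:MD}

Let $\Xset$ be a closed convex set in a finite-dimensional real Hilbert space $\Hset$. Let $f:\Xset\to\Rset$ be convex, with minimum value $f^*$ attained on a nonempty set $\Xset^*$. Let $\psi$ be continuously differentiable and $\mu$-strongly convex on an open convex set $\Dset$ with $\Xset\subseteq\overline{\Dset}$, and let $\norm{\nabla\psi}$ diverge at the boundary of $\Dset$. At boundary points, define $\psi$ by its lower limit. For $\bv z\in\Xset$ and $\bv y\in\Xset\cap\Dset$, the Bregman divergence is
\[
D_\psi(\bv z,\bv y):=\psi(\bv z)-\psi(\bv y)-\langle\nabla\psi(\bv y),\bv z-\bv y\rangle,
\]
and strong convexity gives
\begin{equation}
D_\psi(\bv z,\bv y)\ge\frac{\mu}{2}\norm{\bv z-\bv y}^2.
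\label{eq:sc}
\end{equation}
From $\bv x_0\in\Xset\cap\Dset$, {\sf MD} generates
\begin{equation}
\bv x_{k+1}=\argmin_{\bv z\in\Xset}\left\{\alpha_k\langle\bv g_k,\bv z\rangle+D_\psi(\bv z,\bv x_k)\right\},
\label{eq:MD}
\end{equation}
where $\bv g_k$ is a subgradient of $f$ at $\bv x_k$. As usual, the divergence of $\nabla\psi$ keeps the iterates in $\Dset$, so the recursion is well defined \cite[Theorems 23.8 and 26.1]{Rock}.

We adopt throughout two conventions on which the proofs in \cite{DBNB} also rely. First, the subgradients chosen for an $L$-Lipschitz function have norm at most $L$.\footnote{This excludes adding arbitrarily large normal vectors of $\Xset$. Otherwise, with $f=0$ on $[0,1]$ and $\psi(x)=x^2/2$, the choices $g_k=\pm1/\alpha_k$ would make the iterates alternate between the endpoints.} Second, for every $\bv z\in\Xset^*$,
\begin{equation}
D_\psi(\bv z,\bv y)\to0\quad\text{as }\bv y\to\bv z\text{ in }\Xset\cap\Dset.
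\label{eq:R}
\end{equation}
In particular, $\psi$ is finite on $\Xset^*$.

In \cite{DBNB}, the divergence is defined on all of $\Xset\times\Xset$. This means that $\Xset\subseteq\Dset$, and then \eqref{eq:R} holds automatically by continuity. Our formulation also covers negative entropy on the simplex, where $D_\psi(\bv z,\bv y)=\sum_{j:z_j>0}z_j\log(z_j/y_j)$. If \cite{DBNB} is read as allowing minimizers on the boundary of an arbitrary $\Dset$, then \eqref{eq:R} is an unstated hypothesis in the last step of both of its proofs. Section \ref{sec:eg} shows that both theorems are false without it. Condition \eqref{eq:R} goes back to Bregman; see \cite{Pauwels} for a study of when it holds.

\begin{theorem}
\label{thm:MD}
Assume that
\begin{itemize}
\item $f$ has Lipschitz constant $L$ on $\Xset$, and
\item $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{itemize}
Then the iterates \eqref{eq:MD} converge to a point of $\Xset^*$.
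\end{theorem}

This is \cite[Theorem 1]{DBNB} without the requirement that the step sizes be nonincreasing.

\subsection{Proof of Theorem \ref{thm:MD}}

Let $\bv v\in\Xset\cap\Dset$, $\alpha>0$ and $\norm{\bv g}\le L$, and let $\bv v^+$ minimize $\alpha\langle\bv g,\cdot\rangle+D_\psi(\cdot,\bv v)$ over $\Xset$. We claim that
\begin{align}
\norm{\bv v^+-\bv v}&\le 2L\alpha/\mu,\label{eq:move}\\
D_\psi(\bv z,\bv v^+)&\le D_\psi(\bv z,\bv v)+\alpha\langle\bv g,\bv z-\bv v\rangle+2L^2\alpha^2/\mu
\label{eq:step}
\end{align}
for every $\bv z\in\Xset$ at which $\psi$ is finite.

\step{Proof of \eqref{eq:move} and \eqref{eq:step}}
The definition of $D_\psi$ and the first-order optimality condition for $\bv v^+$ give
\begin{align*}
&D_\psi(\bv z,\bv v^+)-D_\psi(\bv z,\bv v)\\
&\quad=\langle\nabla\psi(\bv v)-\nabla\psi(\bv v^+),\bv z-\bv v^+\rangle-D_\psi(\bv v^+,\bv v)\\
&\quad\le\alpha\langle\bv g,\bv z-\bv v^+\rangle
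\le\alpha\langle\bv g,\bv z-\bv v\rangle+\alpha L\norm{\bv v^+-\bv v}.
\end{align*}
Taking $\bv z=\bv v$ and using \eqref{eq:sc} proves \eqref{eq:move}. Substituting \eqref{eq:move} back proves \eqref{eq:step}.

\step{Deduction of the theorem}
Apply the argument of Section \ref{sec:proof} with $N=1$. With one agent, averaging is the identity, so the convexity assumption on $D_\psi$ made there is not used.

\section{Distributed Mirror Descent}
\label{sec:DMD}

Now let $f=\sum_{i=1}^Nf^i$, where the convex function $f^i:\Xset\to\Rset$ belongs to agent $i$. The agents communicate with weights given by an $N\times N$ matrix $\bv A$. From $\bv x_0^1,\dots,\bv x_0^N\in\Xset\cap\Dset$, {\sf DMD} generates
\begin{equation}
\begin{aligned}
\bv v_k^i&=\sum_{j=1}^NA_{ij}\bv x_k^j,\\
\bv x_{k+1}^i&=\argmin_{\bv z\in\Xset}\left\{\alpha_k\langle\bv g_k^i,\bv z\rangle+D_\psi(\bv z,\bv v_k^i)\right\},
\end{aligned}
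\label{eq:DMD}
\end{equation}
where $\bv g_k^i$ is a subgradient of $f^i$ at $\bv v_k^i$.

\begin{theorem}
\label{thm:DMD}
Assume that
\begin{itemize}
\item each $f^i$ has Lipschitz constant $L$ on $\Xset$,
\item $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$,
\item $D_\psi(\bv z,\cdot)$ is convex on $\Xset\cap\Dset$ for each $\bv z\in\Xset^*$, and
\item $\bv A$ is an irreducible, aperiodic, doubly stochastic matrix.
\end{itemize}
Then there is an $\bv x^*\in\Xset^*$ such that the iterates \eqref{eq:DMD} satisfy $\bv x_k^i\to\bv x^*$ for every $i$.
\end{theorem}

This is \cite[Theorem 2]{DBNB}, except that the step sizes need not be monotone and the communication graph need not be undirected. The only fact we quote about $\bv A$ is elementary: some power of an irreducible aperiodic stochastic matrix has all entries positive \cite[Proposition 1.7]{LP}.

\subsection{Proof of Theorem \ref{thm:DMD}}
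\label{sec:proof}

We choose a measure of disagreement, derive one inequality, and read off the limit.

\step{A measure of disagreement}
For $\bv X=(\bv x^1,\dots,\bv x^N)\in\Hset^N$, write $(\bv A\bv X)^i=\sum_jA_{ij}\bv x^j$ and $\delta(\bv X):=\max_{i,j}\norm{\bv x^i-\bv x^j}$. Taking convex combinations does not increase this diameter. Choose $r\ge1$ and $\rho\in(0,1)$ so that all entries of $\bv A^r$ are at least $1-\rho^r$. Then $(\bv A^r\bv X)^i=(1-\rho^r)\bv x^1+\rho^r\bv y^i$ with $\bv y^i$ in the convex hull of the $\bv x^j$, so $\delta(\bv A^r\bv X)\le\rho^r\delta(\bv X)$. Hence the seminorm
\[
p(\bv X):=\max_{0\le m<r}\rho^{-m}\delta(\bv A^m\bv X)
\]
satisfies $p(\bv A\bv X)\le\rho\,p(\bv X)$ and $\delta\le p\le\rho^{-r}\delta$.

Put $e_k:=p(\bv x_k^1,\dots,\bv x_k^N)$. Every $\bv x_k^i$, and thus every $\bv v_k^i$, lies within $e_k$ of $\bv x_k^1$. The triangle inequality for $p$ and \eqref{eq:move} give
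\begin{equation}
e_{k+1}\le\rho e_k+c\alpha_k,\qquad c:=4L/(\mu\rho^r).
\label{eq:e}
\end{equation}

\step{The one-step inequality}
For $\bv z\in\Xset^*$, define the nonnegative quantities
\[
W_k(\bv z):=\sum_{i=1}^ND_\psi(\bv z,\bv x_k^i)+e_k^2,\quad
R_k:=f(\bv x_k^1)-f^*+e_k.
\]
Since $D_\psi(\bv z,\cdot)$ is convex and $\bv A$ is doubly stochastic,
\[
\sum_iD_\psi(\bv z,\bv v_k^i)\le\sum_iD_\psi(\bv z,\bv x_k^i).
\]
The subgradient inequality and Lipschitz continuity give
\[
\langle\bv g_k^i,\bv z-\bv v_k^i\rangle\le f^i(\bv z)-f^i(\bv x_k^1)+Le_k.
\]
Sum \eqref{eq:step} over the agents, and use these two bounds and \eqref{eq:e}:
\begin{align*}
&W_{k+1}(\bv z)-W_k(\bv z)+\alpha_kR_k\\
&\quad\le(\rho e_k+c\alpha_k)^2-e_k^2+(NL+1)\alpha_ke_k+\frac{2NL^2}{\mu}\alpha_k^2.
\end{align*}
The right side is $\alpha_k^2$ times a fixed quadratic in $e_k/\alpha_k$ with leading coefficient $\rho^2-1<0$. This quadratic is bounded above by a constant $C\ge0$, so
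\begin{equation}
W_{k+1}(\bv z)+\alpha_kR_k\le W_k(\bv z)+C\alpha_k^2.
\label{eq:main}
\end{equation}

\step{Deduction of the theorem from \eqref{eq:main}}
For each $\bv z\in\Xset^*$, the nonnegative sequence
\[
U_k(\bv z):=W_k(\bv z)+C\sum_{m\ge k}\alpha_m^2
\]
decreases by at least $\alpha_kR_k$ at step $k$. Thus $\sum_k\alpha_kR_k<\infty$, and the iterates are bounded by \eqref{eq:sc}. Since $\sum_k\alpha_k=\infty$, there is a subsequence along which $R_k\to0$ and $\bv x_k^1$ tends to some $\bv x^*\in\Xset$. Along it, $f(\bv x_k^1)\to f^*$ and $e_k\to0$, so $\bv x^*\in\Xset^*$ and $\bv x_k^i\to\bv x^*$ for all $i$. By \eqref{eq:R}, $U_k(\bv x^*)\to0$ along this subsequence, and by monotonicity along the whole sequence. Now \eqref{eq:sc} gives $\bv x_k^i\to\bv x^*$ for every $i$. This proves Theorems \ref{thm:MD} and \ref{thm:DMD}. \hfill$\blacksquare$

\section{An Example at the Boundary}
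\label{sec:eg}

Bolte and Pauwels \cite{BP} and Li and Wei \cite{LW} constructed nonconvergent mirror descent sequences with constant steps and specially designed functions $\psi$. To show that \eqref{eq:R} cannot be omitted here, we need an example that meets every other hypothesis, including strong convexity of $\psi$ and convexity of $D_\psi(\bv z,\cdot)$. The von Neumann entropy provides one. The construction uses a known phenomenon: a gradient trajectory of a convex function can escape to infinity with no limiting direction \cite{BP,JDST}.

Let $\Hset$ be the real symmetric $3\times3$ matrices of trace one, with origin $\bv I/3$ and the Frobenius inner product. Let $\Dset$ consist of the positive definite ones, let $\Xset=\overline{\Dset}$, and let $\psi(\bv x)=\tr(\bv x\log\bv x)$. Its gradient diverges at the boundary. We use two standard facts \cite{Carlen}: $\bv x\mapsto\tr h(\bv x)$ is convex when $h$ is convex, and the matrix logarithm is operator concave. The first, with $h(t)=t\log t-t^2/2$ on $[0,1]$, shows that $\psi$ is $1$-strongly convex. The second shows that $D_\psi(\bv z,\bv y)=\psi(\bv z)-\tr(\bv z\log\bv y)$ is convex in $\bv y$. The recursion \eqref{eq:MD} becomes
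\[
\bv x_k=e^{\bv Y_k}/\tr e^{\bv Y_k},\qquad\bv Y_{k+1}=\bv Y_k-\alpha_k\bv g_k,
\]
where multiples of $\bv I$ in $\bv g_k$ have no effect.

\begin{proposition}
\label{prop:eg}
In this setting, with $\alpha_k=1/(k+1)$, there are a convex Lipschitz function $f$, a point $\bv x_0\in\Dset$ and bounded subgradients $\bv g_k$ for which $\bv x_k$ does not converge.
\end{proposition}

Giving all agents this objective, starting point and choice of subgradients yields the same failure for {\sf DMD}.

\subsection{Proof of Proposition \ref{prop:eg}}

\step{The objective}
For $t>0$, put $h_1(t)=t$ and $h_2(t)=t(3+\sin\log t)$. Then $h_j(t)\ge t$ and $1\le h_j'\le5$. For $\bv q\in(0,\infty)^2$, define
\[
\phi(\bv q):=\sum_{j=1}^2\int_{q_j}^\infty e^{-h_j(t)}\,dt,\qquad w_j(\bv q):=e^{-h_j(q_j)}.
\]
The function $\phi$ is convex, $\nabla\phi=-\bv w$, and $0<\phi\le w_1+w_2$. Set
\[
\bv G(\bv q):=\begin{pmatrix}\bv 0&-\bv w(\bv q)\\-\bv w(\bv q)^\top&2\phi(\bv q)+2\langle\bv w(\bv q),\bv q\rangle\end{pmatrix}
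\]
and $f(\bv x):=\sup_{\bv q}\tr(\bv G(\bv q)\bv x)$. The matrices $\bv G(\bv q)$ are bounded and tend to zero as $q_1,q_2\to\infty$. So $f$ is convex, Lipschitz and nonnegative, and it vanishes at $\bv z:=\mathrm{diag}(1,0,0)$.

If the last column of $\bv x\in\Dset$ is $x_{33}(\bv q',1)$ with $\bv q'\in(0,\infty)^2$, then
\[
\tr(\bv G(\bv q)\bv x)=2x_{33}\left[\phi(\bv q)+\langle\nabla\phi(\bv q),\bv q'-\bv q\rangle\right].
\]
This is largest at $\bv q=\bv q'$. Hence $\bv G(\bv q')$ is a subgradient at $\bv x$, and it is the one we use.

\step{The iterates}
We claim that
\[
\bv Y_k=\begin{pmatrix}\bv 0&\bv b_k\\\bv b_k^\top&d_k\end{pmatrix},\qquad\bv b_k\in[1,\infty)^2,
\]
for all $k$ if we start with $\bv b_0=(1,1)$ and $d_0=0$. Such a matrix has eigenvalues $0$, $\lambda_k>0$ and $-\nu_k<0$, where $\lambda_k\nu_k=\norm{\bv b_k}^2$. The corresponding eigenvectors are $(\bv b_k^\perp,0)$, $(\bv b_k,\lambda_k)$ and $(\bv b_k,-\nu_k)$. The difference of the last two is a multiple of $(0,0,1)$. Applying $e^{\bv Y_k}$ to it shows that the last column of $\bv x_k$ is proportional to $(\bv q_k,1)$, where
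\[
\bv q_k=\kappa_k\bv b_k,\qquad
\kappa_k=\frac{e^{\lambda_k}-e^{-\nu_k}}{\lambda_ke^{\lambda_k}+\nu_ke^{-\nu_k}}\in(0,1/\lambda_k).
\]
The form of $\bv Y_k$ is therefore preserved, with
\begin{equation}
b_{k+1,j}=b_{k,j}+\alpha_ke^{-h_j(\kappa_kb_{k,j})},\qquad j=1,2.
\label{eq:b}
\end{equation}

\step{A positive limit for $\lambda_k$}
We have $\lambda_k\le\log\tr e^{\bv Y_k}=D_\psi(\bv z,\bv x_k)$. Since $\bv z$ is a minimizer, summing \eqref{eq:step}, whose proof did not use \eqref{eq:R}, bounds this by a constant $M$.

For $\bv u=(\bv b_k,\lambda_k)$, the inequality $\lambda_k\kappa_k<1$ gives $\bv u^\top\bv G(\bv q_k)\bv u\le2\lambda_k^2\phi(\bv q_k)$. The Rayleigh quotient of $\bv Y_{k+1}$ at $\bv u$ then yields
\[
\lambda_{k+1}\ge(1-\eta_k)\lambda_k,\qquad\eta_k:=2M\alpha_k\phi(\bv q_k)/\norm{\bv b_k}^2.
\]
Let $s_k=b_{k,1}+b_{k,2}$. Then $\alpha_k\phi(\bv q_k)\le s_{k+1}-s_k\le2\le s_k$ and $\norm{\bv b_k}^2\ge s_k^2/2$, so $\eta_k\le8M(1/s_k-1/s_{k+1})$ is summable. For large $K$, the products $\prod_{K\le m<k}(1-\eta_m)$ thus have a positive limit, and $\lambda_k$ divided by this product is nondecreasing and bounded. Hence $\lambda_k\to\lambda\in(0,\infty)$.

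In particular, $\kappa_k$ is bounded. If $b_{k,j}$ were bounded, its increments in \eqref{eq:b} would be at least a positive multiple of $\alpha_k$, which is impossible. So $b_{k,j}\to\infty$ for both $j$, whence $\nu_k\to\infty$ and $\kappa_k\to1/\lambda$.

\step{Oscillation}
Since $h_j$ is Lipschitz and the increments in \eqref{eq:b} are at most one, solving \eqref{eq:b} for $\alpha_k$ and summing gives
\[
T_k:=\sum_{m<k}\alpha_m=\int_1^{b_{k,j}}e^{h_j(t/\lambda)+o(t)}\,dt.
\]
Bound the integral above by its length times the supremum of the integrand, and below by the integral over its last unit interval. This shows that $\log T_k\sim h_j(b_{k,j}/\lambda)$ for both $j$. Consequently,
\[
b_{k,1}/b_{k,2}=3+\sin\log(b_{k,2}/\lambda)+o(1).
\]
As $\log b_{k,2}$ tends to infinity with increments tending to zero, this ratio has both $2$ and $4$ as cluster points. Finally, the spectral decomposition of $\bv Y_k$ gives
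\[
(\bv x_k)_{11}=\frac{1+(e^\lambda-1)\,b_{k,1}^2/\norm{\bv b_k}^2}{1+e^\lambda}+o(1),
\]
which has no limit because $\lambda>0$. \hfill$\blacksquare$

\section{Conclusion}

Convergence of the iterates of {\sf MD} and {\sf DMD} follows from the single inequality \eqref{eq:main}. The network enters only through Jensen's inequality and a seminorm contracted by averaging, and the step sizes need not be monotone. The continuity condition \eqref{eq:R} is automatic when the divergence is defined on the whole feasible set, and it holds for entropy on the simplex. Without it, convergence can fail even for the von Neumann entropy on $3\times3$ matrices.

\begin{thebibliography}{99}

\bibitem{BT}
A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem{BP}
J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

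\bibitem{Carlen}
E. Carlen. Trace inequalities and quantum entropy: an introductory course. In \emph{Entropy and the Quantum}, Contemporary Mathematics 529, pages 73--140. AMS, 2010.

\bibitem{DBNB}
T. T. Doan, S. Bose, D. H. Nguyen, and C. L. Beck. Convergence of the iterates in mirror descent methods. \emph{IEEE Control Systems Letters}, 3(1):114--119, 2019. Our comments refer to arXiv:1805.01526.

\bibitem{JDST}
Z. Ji, M. Dud\'ik, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In \emph{Conference on Learning Theory}, 2020.

\bibitem{LP}
D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.

\bibitem{LW}
W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

\bibitem{NL}
A. Nedi\'c and S. Lee. On stochastic subgradient mirror-descent algorithm with weighted averaging. \emph{SIAM Journal on Optimization}, 24(1):84--107, 2014.

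\bibitem{NOR}
A. Nedi\'c, A. Olshevsky, and M. G. Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. \emph{Proceedings of the IEEE}, 106(5):953--976, 2018.

\bibitem{NOP}
A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. \emph{IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem{NY}
A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Pauwels}
E. Pauwels. On the nature of Bregman functions. arXiv:2302.02689, 2023.

\bibitem{QZMZ}
J. Qiu, Z. Zeng, L. Mei, and J. Zhang. A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis. arXiv:2603.12838, 2026.

\bibitem{Rock}
R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{WYD}
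H. Wu, C. Yin, and Y. Dai. Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods. arXiv:2612.01916, 2026.

\bibitem{XWK}
C. Xi, Q. Wu, and U. A. Khan. Distributed mirror descent over directed graphs. arXiv:1412.5526, 2014.

\end{thebibliography}

\end{document}
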